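\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathscr{F}}

\begin{document}

\title{\textbf{Efficient closed-loop Box--Jenkins estimation\\ without a high-order model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-step least squares methods for closed-loop Box--Jenkins (BJ) estimation start from an ARX model whose order grows with the sample size $n$. We show that no model of growing order is needed. For a stable, coprime BJ model of known orders, started at rest, we construct an estimator that reads the data at most $8\nu+9$ times, where $\nu$ is the order of the equivalent ARMAX model. It solves only linear, eigenvalue and Riccati problems whose sizes depend on $\nu$ alone. It uses neither the controller nor the reference signal, and needs no positive real condition. The estimator differs from the global prediction error estimator by $O_p(n^{-4/5})$. This holds for martingale difference noise with bounded conditional variance, under any causal feedback that keeps the mean power bounded and makes input and noise jointly persistently exciting of order $2\nu$. The estimator is thus asymptotically efficient when the noise is Gaussian and the information matrix converges. Its instruments are generated from the data, and we show that this matters. In the worst case over feedback laws, any $m$ exact correlations chosen in advance leave a parameter ambiguity of at least $5^{-m}/10$, even for a first-order model.
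\end{abstract}

\section{Introduction}

The Box--Jenkins (BJ) model describes a plant and its disturbance by two separately parametrized rational transfer functions. The benchmark for estimating it is the prediction error method (PEM), which is asymptotically efficient for Gaussian noise in open and in closed loop \cite{Ljung1999}. Because the PEM loss is not convex, much work has gone into reaching the same accuracy with a fixed number of steps of linear algebra.

The most successful methods first fit a long autoregressive model with exogenous input (ARX model) and then reduce it. The idea goes back to \cite{Durbin1960,Hannan1982,Wahlberg1989}. For open-loop BJ models it leads to the Steiglitz--McBride type methods of \cite{Zhu2016,Everitt2018}. For closed-loop data it leads to weighted null-space fitting (WNSF) \cite{Galrinho2019} and to Mu's sequentially decoupling estimator with Gauss--Newton (GN) refinement \cite{Mu2026}, which is our starting point. In all of these the ARX order $m$ tends to infinity. The efficiency theorem of \cite{Mu2026} asks for $m\geq \log n/(2\log(1/\rho))-o(\log n)$, where $\rho$ is the unknown stability radius of the predictor. It also assumes linear time-invariant feedback, a spectrum bounded from below, and ten noise moments. For the ARX step, the moment condition was recently lowered to $2+\delta$ \cite{Liu2026}.

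Known closed-loop methods of fixed dimension need something extra. Instrumental variable methods use a measured reference signal \cite{Gilson2005}, or use delayed data under a rank condition that depends on the loop \cite{Soderstrom1983,Chou1997}. Joint input--output methods model the controller as well \cite{Verhaegen1993}. Extended least squares needs a positive real condition \cite{Lai1986}, and the classical way around it again uses growing lags \cite{Guo1989}. Chiuso and Picci \cite{Chiuso2005} showed that two closed-loop subspace algorithms are biased for a finite past horizon. It is therefore natural to ask whether unknown feedback forces a model of growing order.

We show that it does not, and we identify what feedback does force.
\begin{enumerate}[(i)]
\item We recover the innovations of an invertible ARMAX system, possibly multivariable, by a \emph{penalized spectral factorization} (PSF) of fixed size. On every data set the procedure stops within $4d$ rounds, where $d$ is the number of scalar inputs and outputs, with their lags, in the model equation. For martingale difference noise of bounded conditional variance, the mean square error is $O(n^{-1/5})$ uniformly over causal feedback laws with a given power bound. No excitation or stationarity is needed (Theorem~\ref{thm1}).
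\item One least squares (LS) fit, two small linear systems and three GN steps then give a BJ estimator. Under persistent excitation of finite order it is asymptotically equivalent to the PEM (Theorem~\ref{thm2}).
\item A fixed set of correlations chosen before seeing the data cannot identify the model in all loops. In particular, the limit of the ARX estimate of order $m$ and of its covariance leaves a worst-case ambiguity of at least a constant times $\rho_c^m$, where $\rho_c$ is the largest modulus of a zero of the noise model (Theorem~\ref{thm3}).
\end{enumerate}
To our knowledge, (ii) is the first efficient estimator for unknown feedback that avoids non-convex search and whose dimension and number of passes are both bounded in terms of the model orders. Regressing on estimated signals and then refining by GN follows \cite{Hannan1982,Mu2026}. The new part is the way in which the signals are estimated.

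Section~\ref{sec2} states the problem. Section~\ref{sec3} treats the innovations and Section~\ref{sec4} the BJ parameters. Section~\ref{sec5} gives the lower bounds, and Section~\ref{sec6} concludes. Proofs are in the appendices.

\medskip
\noindent\textbf{Notation.}
We write $q^{-1}$ for the unit delay, $|\cdot|$ for the Euclidean or Frobenius norm, and $^*$ for the conjugate transpose. Inequalities between Hermitian matrices are in the semidefinite order. For a filter $X=\sum_{k\geq0}X_kq^{-k}$ and a signal $x$,
\[
\|X\|^2=\sum_{k\geq 0}|X_k|^2,\qquad \|x\|_n^2=\frac1n\sum_{t=1}^n|x(t)|^2 .
\]
The filter is \emph{monic} if $X_0=I$ and \emph{strictly causal} if $X_0=0$. A polynomial in $q^{-1}$ is \emph{stable} if its roots in $q$ lie in the open unit disc. Except in Theorem~\ref{thm3} and its proof, signals vanish for $t\leq0$, so that $\|Xx\|_n\leq(\sum_k|X_k|)\|x\|_n$. The letter $c$ denotes positive constants that may change from line to line, and $O_p,o_p$ have their usual meaning.

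\section{Problem formulation}\label{sec2}

We observe $\{u(t),y(t)\}_{t=1}^n$ from the single-input single-output system
\begin{equation}\label{bj}
y(t)=\frac{B^o(q)}{F^o(q)}u(t)+\frac{C^o(q)}{D^o(q)}e(t).
\end{equation}
A model consists of a strictly causal polynomial $B$ and monic polynomials $C,D,F$ in $q^{-1}$, of degrees at most $p_b,p_c,p_d,p_f$. Their free coefficients form the vector $\theta$, whose true value is $\theta^o$. Put
\[
\nu=\max\{1,\;p_d+p_f,\;p_d+p_b,\;p_c+p_f\}.
\]

\subsection{Assumptions}

\begin{assum}[True model]\label{a1}
The orders are known and $C^o,D^o,F^o$ are stable. The pairs $(q^{p_b}B^o,q^{p_f}F^o)$ and $(q^{p_c}C^o,q^{p_d}D^o)$ are coprime.
\end{assum}

\begin{assum}[Noise and feedback]\label{a2}
The signals $u$ and $e$ are adapted to a filtration $\{\F_t\}$. There are constants $\sigma^2$ and $\Pi$ such that, for all $t,n\geq1$,
\[
E(e(t)\mid\F_{t-1})=0,\qquad E(|e(t)|^2\mid\F_{t-1})\leq\sigma^2,\qquad E\|u\|_n^2+E\|y\|_n^2\leq\Pi .
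\]
\end{assum}

\begin{assum}[Excitation]\label{a3}
Let $\chi(t)=[u(t-1),\dots,u(t-2\nu),e(t-1),\dots,e(t-2\nu)]^T$. For some $c>0$, we have $\frac1n\sum_{t=1}^n\chi(t)\chi(t)^T\geq cI$ with probability tending to one.
\end{assum}

\begin{rem}
The feedback may be nonlinear, time-varying or adaptive, and may have infinite memory. Assumption~\ref{a3} holds if the sample covariances of $(u,e)$ converge to those of a spectrum bounded from below, as in \cite{Galrinho2019,Mu2026}. It also holds in open loop for independent, identically distributed (iid) noise of positive variance and an input made of $\nu$ sinusoids with distinct frequencies in $(0,\pi)$.
\end{rem}

We use two simple consequences throughout. First, if $j\geq0$ and $x(t)$ is $\F_{t-j-1}$-measurable, orthogonality of martingale differences gives
\begin{equation}\label{mart}
E\Big|\frac1n\sum_{t=1}^ne(t-j)x(t)^T\Big|^2\leq\frac{\sigma^2}{n}E\|x\|_n^2 .
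\end{equation}
Second, let $\tilde B,\tilde C,\tilde D,\tilde F$ be strictly causal, of degrees at most $p_b,p_c,p_d,p_f$. Then
\begin{equation}\label{cop}
\tilde BF^o=B^o\tilde F\ \Rightarrow\ \tilde B=\tilde F=0,\qquad
\tilde CD^o=C^o\tilde D\ \Rightarrow\ \tilde C=\tilde D=0 .
\end{equation}
Indeed, by coprimeness $q^{p_f}F^o$ must divide $q^{p_f}\tilde F$, which has lower degree in $q$. The second implication is proved in the same way.

\subsection{Prediction error method and GN refinement}

Let $\varepsilon(t,\theta)=\frac{D}{C}\big(y(t)-\frac BFu(t)\big)$ and $\psi(t,\theta)=-\partial\varepsilon(t,\theta)/\partial\theta$. Fix any compact parameter set that contains $\theta^o$ in its interior and on which $C$ and $F$ are stable. Let $\widehat\theta_n^{\rm pem}$ be a global minimizer of $\|\varepsilon(\cdot,\theta)\|_n^2$ over this set. Define
\[
M_n(\theta)=\frac1n\sum_{t=1}^n\psi(t,\theta)\psi(t,\theta)^T,\qquad M_n=M_n(\theta^o),\qquad b_n=\frac1n\sum_{t=1}^n\psi(t,\theta^o)e(t).
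\]
For iid Gaussian noise of variance $\sigma^2$ and a feedback law that does not depend on $\theta$, the Fisher information is $nE(M_n)/\sigma^2$. A GN step is the map
\begin{equation}\label{gn}
\theta\mapsto\theta^+=\theta+M_n(\theta)^{-1}\frac1n\sum_{t=1}^n\psi(t,\theta)\varepsilon(t,\theta).
\end{equation}
It is well known that such a step squares the error. We need this fact without stationarity.

\begin{lem}\label{lem1}
Under Assumptions~\ref{a1}--\ref{a3}, $M_n\geq cI$ with probability tending to one, and $b_n=O_p(n^{-1/2})$. Moreover, every sequence $\theta_n=\theta^o+o_p(1)$ satisfies
\[
\theta_n^+-\theta^o=M_n^{-1}b_n+O_p\big(|\theta_n-\theta^o|^2+n^{-1}\big).
\]
\end{lem}
\noindent\textbf{Proof.} See Appendix B.

\section{A consistent estimator of the innovations}\label{sec3}

In this section $y(t)$ and $e(t)$ take values in $\mathbb R^l$, and $u(t)$ may also be a vector. For some $\nu\geq1$ let
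\[
\varphi(t)=[y(t)^T,y(t-1)^T,\dots,y(t-\nu)^T,u(t-1)^T,\dots,u(t-\nu)^T]^T\in\mathbb R^d .
\]
An ARMAX system of order $\nu$ is an equation
\begin{equation}\label{armax}
\Theta\varphi(t)=P(q)e(t),
\end{equation}
where $\Theta=[I_l,\ \cdot\ ]\in\mathbb R^{l\times d}$ and $P$ is a monic matrix polynomial of degree at most $\nu$. Multiplying \eqref{bj} by $D^oF^o$ gives this form with $l=1$, $d=2\nu+1$ and $P=C^oF^o$.

The idea is as follows. If $\varphi$ were a moving average of order $\nu$, its best predictor would follow from $\nu+1$ covariances by spectral factorization. In general $\varphi(t)$ is correlated with its remote past in some directions, and these depend on the feedback. By \eqref{armax}, however, $\Theta\varphi(t)$ has no such correlation. We may therefore penalize the offending directions at almost no cost to the true predictor. Each time a candidate predictor fails, its own state reveals a new offending direction, and there are only $d$ dimensions.

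\subsection{An upper bound on the prediction loss}

Let $s=1+\|\varphi\|_n^2$ and
\[
S_k=S_{-k}^T=\frac1{ns}\sum_{t=1}^n\varphi(t)\varphi(t-k)^T\quad(k\geq0),\qquad
\Psi(\omega)=\sum_{|k|\leq\nu}S_ke^{-\ii k\omega}.
\]
Then $|S_k|\leq1$, and $S_k=0$ for $k\geq n$. The truncated spectrum $\Psi$ need not be positive semidefinite. For a real symmetric matrix $Q$ and a possibly complex filter $X$ with $d$ columns, define
\begin{align*}
J_Q(X)&=\frac1{2\pi}\int_{-\pi}^{\pi}\tr\big[X(e^{\ii\omega})(\Psi(\omega)+Q)X(e^{\ii\omega})^*\big]d\omega\\
&=\sum_{|i-j|\leq\nu}\tr(X_iS_{j-i}X_j^*)+\sum_{i}\tr(X_iQX_i^*).
\end{align*}
For stable rational $X\neq0$, the correlations that $\Psi$ omits are measured by
\begin{equation}\label{omega}
\Omega(X)=\frac1{\|X\|^2}\re\sum_{i\geq0}g_ig_i^*,\qquad g_i=\sum_{k>\nu}S_kX_{i+k}^* .
\end{equation}
This is a real positive semidefinite $d\times d$ matrix.

\begin{lem}\label{lem2}
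Let $Q>0$ and let $X\neq0$ be stable and rational. Then
\begin{equation}\label{major}
0\leq s^{-1}\|X\varphi\|_n^2\leq J_Q(X)+\|X\|^2\tr\big(Q^{-1}\Omega(X)\big).
\end{equation}
If $\sum_kk^2|X_k|^2\leq\mu\|X\|^2$, then
\begin{equation}\label{N}
\Omega(X)\leq\mu N,\qquad\text{where } N=\sum_{k>\nu}\frac{S_kS_k^T}{k}\text{ satisfies }\tr N\leq\log n .
\end{equation}
\end{lem}
\noindent\textbf{Proof.} See Appendix B.

\subsection{Penalized spectral factorization}\label{sec32}

Call a real $l\times d$ filter $X$ \emph{admissible} if $\|X\|<\infty$ and $X_0=[I_l,\ \cdot\ ]$. Then $X\varphi(t)$ is the error of a one-step predictor of $y(t)$. Let $n\geq3$, fix $\eta\in(0,1]$, and put
\[
\kappa=20\nu\eta^{-2}\log n,\qquad\delta=\big(\eta/(4\nu^3)\big)^{1/2}.
\]
The PSF algorithm starts from $Q=\eta I$ and repeats the following round.
\begin{enumerate}[(i)]
\item Choose a filter $X$.
\begin{enumerate}[(a)]
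\item If $\Psi(\omega)+Q\geq-\eta I$ for all $\omega$, let $X$ minimize $J_{Q+2\eta I}$ among admissible filters.
\item Otherwise take, by any measurable rule, a frequency $\omega$ and a unit vector $v\in\mathbb C^d$ with $v^*(\Psi(\omega)+Q)v<-\eta$. Let $X=\big(1-(1-\delta)e^{\ii\omega}q^{-1}\big)^{-2}v^*$.
\end{enumerate}
\item If $\tr(Q^{-1}\Omega(X))<\eta/2$, stop and return $\widehat X=X$ and $\widehat e=\widehat X\varphi$. Otherwise replace $Q$ by $Q+\kappa\Omega(X)$.
\end{enumerate}

All these computations have fixed size. Deciding between (a) and (b) is a standard eigenvalue computation, of the kind used for $H_\infty$ norms \cite{Boyd1989}. In case (a) we have $\Psi+Q+2\eta I\geq\eta I$. The matrix spectral factorization theorem gives
\[
\Psi+Q+2\eta I=W\Sigma W^*,
\]
where $\Sigma>0$ and $W$ is a real monic matrix polynomial of degree at most $\nu$ with stable inverse. The factors come from one Riccati equation \cite{Anderson1979}. Since $J_{Q+2\eta I}(X)=\sum_k\tr[(XW)_k\Sigma(XW)_k^T]$ and $(XW)_0=X_0$, the minimizer is
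\begin{equation}\label{Xa}
X=[I_l,\ -\Sigma_{12}\Sigma_{22}^{-1}]\,W^{-1},
\end{equation}
with $\Sigma$ partitioned after row and column $l$.

In either case $X_k=\mathsf C\mathsf A^{k-1}\mathsf B$ for $k\geq1$, with $\mathsf A$ stable and of dimension at most $\nu d$. Run the filter state $\xi(t+1)=\mathsf A\xi(t)+\mathsf B\varphi(t)$ from rest. Substitution in \eqref{omega} gives
\[
g_i=\Big(\frac1{ns}\sum_{t=1}^n\varphi(t)\xi(t-\nu)^*\Big)(\mathsf C\mathsf A^{i+\nu})^* .
\]
Thus $\Omega(X)$ costs one pass over the data and one Lyapunov equation. The delayed state $\xi(t-\nu)$ acts as an instrument. The matrices $S_k$ with $k>\nu$ are never computed.

\begin{lem}\label{lem3}
Every filter chosen in step (i) satisfies $\sum_kk^2|X_k|^2\leq\mu\|X\|^2$ with $\mu=96\nu^3/\eta$, whatever the value of $Q$. In case (b), moreover, $J_Q(X)\leq-\frac\eta2\|X\|^2$.
\end{lem}
\noindent\textbf{Proof.} See Appendix B.

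\subsection{Termination and consistency}

\begin{thm}\label{thm1}
Let $n\geq3$ and $\eta\in(0,1]$.
\begin{enumerate}[(i)]
\item For every data set, the PSF algorithm stops within $4d$ rounds, and its last round is in case (a).
\item Suppose that \eqref{armax} and Assumption~\ref{a2} hold. For every nonrandom real monic $l\times l$ filter $U$ with $\|U\|<\infty$,
\[
E\|\widehat e-e\|_n^2\leq\sigma^2\|UP-I\|^2+c\,\|U\|^2\Big(\eta+\frac{\log^2n}{\eta^3n}\Big),
\]
where $c$ depends only on $\nu,d,\sigma,\Pi,|\Theta|$ and $\|P\|$.
\end{enumerate}
In particular, if in (ii) $P$ has a stable inverse and $\eta=n^{-1/5}$, then $U=P^{-1}$ gives
\[
E\|\widehat e-e\|_n^2\leq c\,\|P^{-1}\|^2n^{-1/5}.
\]
\end{thm}
\noindent\textbf{Proof.} See Appendix A.

\begin{rem}
For $l=1$ and $\eta=n^{-1/5}$, the error still tends to zero if the roots of $P$ lie only in the closed unit disc, although the system may then have no stable ARX($\infty$) form. Take $U(q)=1/P(q/r)$ with $0<r<1$. On the unit circle $|UP|\leq2^\nu$, and $UP\to1$ almost everywhere as $r\to1$. Hence $\|UP-1\|\to0$. Now let $n\to\infty$ and then $r\to1$.
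\end{rem}

\section{The BJ estimator and its GN refinement}\label{sec4}

\subsection{Algorithm}

We return to the model \eqref{bj} and set $\eta=n^{-1/5}$.
\begin{enumerate}[(i)]
\item Compute $\widehat e$ by the PSF algorithm.
\item Minimize the regularized LS criterion
\begin{equation}\label{ridge}
\|Ay-\bar Bu-P\widehat e\|_n^2+\eta\big(\|A\|^2+\|\bar B\|^2+\|P\|^2\big)
\end{equation}
over monic $A,P$ and strictly causal $\bar B$, all of degree at most $\nu$. Call the minimizers $A_n,\bar B_n,P_n$.
\item Separate the dynamic model from the noise model by solving
\begin{equation}\label{pade}
A_nB\equiv\bar B_nF\pmod{q^{-(p_b+p_f+1)}},\qquad
A_nC\equiv P_nD\pmod{q^{-(p_c+p_d+1)}} .
\end{equation}
These are two square linear systems in $\theta$, obtained by equating the first $p_b+p_f$ and $p_c+p_d$ nonconstant coefficients. Call the solution $\widehat\theta_n^{\,0}$.
\item Apply three GN steps \eqref{gn} to $\widehat\theta_n^{\,0}$, and call the result $\widehat\theta_n$.
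\end{enumerate}
If a matrix in (iii) or (iv) is singular, the estimate is set to zero. Step (iii) is a Pad\'e fit, similar to the unweighted step of WNSF \cite{Galrinho2019}.

\begin{rem}
One pass over the data gives $S_0,\dots,S_\nu$. The PSF rounds take at most $4d=8\nu+4$ passes, step (ii) takes one, and step (iv) takes three. The total is at most $8\nu+9$. The work per sample and the number of stored quantities, apart from the data, depend on $\nu$ only. No tuning constant depends on the true system or on the loop.
\end{rem}

\subsection{Consistency and asymptotic efficiency}

The next lemma justifies step (iii). It allows $D^o$ and $F^o$ to have common roots, in which case the ARMAX form is not unique.

\begin{lem}\label{lem4}
Let Assumptions~\ref{a1}--\ref{a3} hold. Let $A_n,P_n$ (monic) and $\bar B_n$ (strictly causal) be any random polynomials of degree at most $\nu$ with $O_p(1)$ coefficients. Suppose that $\|A_ny-\bar B_nu-P_ne\|_n=O_p(\alpha_n)$, where $\alpha_n\to0$. Then \eqref{pade} has a unique solution with probability tending to one, and this solution is $\theta^o+O_p(\alpha_n)$.
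\end{lem}
\noindent\textbf{Proof.} See Appendix B.

\begin{thm}\label{thm2}
Under Assumptions~\ref{a1}--\ref{a3}, we have $\widehat\theta_n^{\,0}-\theta^o=O_p(n^{-1/10})$ and
\[
\widehat\theta_n-\theta^o=M_n^{-1}b_n+O_p(n^{-4/5}),\qquad
\widehat\theta_n-\widehat\theta_n^{\rm pem}=O_p(n^{-4/5}).
\]
Suppose in addition that the $e(t)$ are iid with variance $\sigma^2$, that $e(t)$ is independent of $\F_{t-1}$, and that $M_n$ converges in probability to a nonrandom matrix $M^o$. Then
\[
\sqrt n(\widehat\theta_n-\theta^o)\to\mathscr N\big(0,\sigma^2(M^o)^{-1}\big)\quad\text{in distribution}.
\]
For Gaussian noise this covariance is the asymptotic Cram\'er--Rao bound.
\end{thm}
\noindent\textbf{Proof.} See Appendix A.

\section{Limits of correlations chosen in advance}\label{sec5}

The PSF instruments depend on the data, whereas the ARX regressors do not. We now show that this difference is essential.

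A \emph{regular experiment} on a BJ model is a stationary Gaussian loop $u=-K(q)y+r$ with the following properties. The controller $K$ is causal, stable and rational, and the loop is stable. The noise $e$ is white, with a positive variance that may depend on the experiment. The reference $r$ is independent of $e$ and has a positive rational spectral density. The experiment is \emph{open-loop} if $K=0$. Write $z=[y,u]^T$, and let $\Phi_z$ be its spectral density.

\begin{thm}\label{thm3}
\begin{enumerate}[(i)]
\item Let $\theta^o$ satisfy Assumption~\ref{a1} with $p_b\geq1$, and let the largest modulus $\rho_c$ of a root of $C^o$ be positive. There is $c>0$ with the following property. For every $m\geq1$ there are a model $\theta'$ satisfying Assumption~\ref{a1}, a regular experiment on $\theta^o$, and a regular open-loop experiment on $\theta'$, such that the covariances $Ez(t)z(t-k)^T$ agree for $|k|\leq m$ and
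\[
|\theta'-\theta^o|\geq c\rho_c^m .
\]
\item Fix any $m$ real linear functionals of the covariance sequence of $z$. There are two stable models $y=bq^{-1}u+(1-\gamma q^{-1})e$, each with a regular experiment, on which all $m$ functionals agree and whose gains $b$ differ by at least $5^{-m}/10$.
\end{enumerate}
In both parts $cI\leq\Phi_z\leq c^{-1}I$ for both experiments, with $c>0$ independent of $m$.
\end{thm}
\noindent\textbf{Proof.} See Appendix A.

\medskip
The ARX estimate of order $m$, its residual variance and its normalized covariance matrix have the same limits in the two experiments of (i). Any continuous function of them therefore has asymptotic bias at least $c\rho_c^m/2$ in one of the two, however the model reduction is done. This quantity falls below $n^{-1/2}$ only if
\[
m\geq\frac{\log n}{2\log(1/\rho_c)}-O(1).
\]
When no root of $F^o$ is larger in modulus than $\rho_c$, the leading term is exactly that of the sufficient condition in \cite{Mu2026}. Part (ii) shows that no other fixed bank of filters or instruments removes the bias. Both parts concern limiting statistics. They are not finite-sample minimax bounds.

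\section{Conclusions}\label{sec6}

Under unknown feedback, no finite set of correlations chosen in advance identifies every BJ model. A bounded number of correlations chosen adaptively does. Under Assumptions~\ref{a1}--\ref{a3} it gives an estimator that is asymptotically equivalent to the PEM, with dimension and number of passes fixed by the model orders. The ARX truncation order, and the need to select it, disappear.

The results are theoretical and treat the fixed-size matrix computations as exact. The constants $\eta$ and $\kappa$ were chosen to cover every feedback law with short proofs, and the guaranteed rate of the initial estimator is slow. We make no claim about performance at moderate sample sizes. Practical tuning and the smallest possible number of passes remain open.

\appendix
\section*{Appendix A: Proofs of main results}

\subsection*{A.1\quad Proof of Theorem~\ref{thm1}}

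\paragraph{Termination.}
In case (b), Lemma~\ref{lem3} and \eqref{major} give $\tr(Q^{-1}\Omega(X))\geq\eta/2$. So the algorithm can stop only in case (a).

We count the rounds with a determinant potential, a device familiar from optimal design and ellipsoidal rounding \cite{Wynn1970,Khachiyan1996}. Put $\Lambda=\kappa\eta/2=10\nu\eta^{-1}\log n\geq10$. Each update multiplies $\det Q$ by
\[
\det\big(I+\kappa Q^{-1/2}\Omega(X)Q^{-1/2}\big)\geq1+\kappa\tr\big(Q^{-1}\Omega(X)\big)>\Lambda .
\]
After $4d$ updates we would thus have $\det(Q/\eta)^{1/d}>\Lambda^4$. On the other hand, Lemmas~\ref{lem2} and~\ref{lem3} give, after at most $4d$ updates,
\begin{equation}\label{Qb}
Q\leq\eta I+4d\kappa\mu N .
\end{equation}
Hence
\[
\frac{\tr(Q/\eta)}d\leq1+768\,\nu^3\eta^{-3}\Lambda\log n\leq1+0.768\,\Lambda^4<\Lambda^4 .
\]
This contradicts the inequality between arithmetic and geometric means. So there are fewer than $4d$ updates, which proves (i).

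\paragraph{Comparison with the true predictor.}
Let $Q$ be the final penalty. By \eqref{major} and the stopping rule,
\[
s^{-1}\|\widehat e\|_n^2\leq J_Q(\widehat X)+\tfrac\eta2\|\widehat X\|^2
=J_{Q+2\eta I}(\widehat X)-\tfrac{3\eta}2\|\widehat X\|^2 .
\]
The filter $U\Theta$ is admissible. Minimality of $\widehat X$, the bound \eqref{Qb} and $s\geq1$ therefore give
\begin{equation}\label{oracle}
\|\widehat e\|_n^2+\eta\|\widehat X\|^2\leq sJ_0(U\Theta)+\|U\|^2\Big(3\eta s|\Theta|^2+4d\kappa\mu\,s\tr(\Theta N\Theta^T)\Big).
\end{equation}
The right side does not depend on the choices made by the algorithm. We bound its expectation. Clearly $Es\leq1+(\nu+1)\Pi$.

By \eqref{armax},
\[
s\Theta S_k=\sum_{j=0}^\nu P_j\,\frac1n\sum_{t=1}^ne(t-j)\varphi(t-k)^T .
\]
For $k>\nu$ the vector $\varphi(t-k)$ is $\F_{t-j-1}$-measurable, so \eqref{mart} gives $E|s\Theta S_k|^2\leq c/n$. Since $s\leq s^2$,
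\[
E\big[s\tr(\Theta N\Theta^T)\big]\leq\sum_{\nu<k<n}\frac{E|s\Theta S_k|^2}{k}\leq\frac{c\log n}n .
\]

For $0\leq k\leq\nu$ we have
\[
s\Theta S_k\Theta^T=\sum_{i,j=0}^\nu P_i\Big(\frac1n\sum_{t=1}^ne(t-i)e(t-k-j)^T\Big)P_j^T .
\]
If $i\neq k+j$, the bracket has expected norm at most $\sigma^2n^{-1/2}$, by \eqref{mart}. If $i=k+j$, it differs from $\Sigma_e=\frac1n\sum_te(t)e(t)^T$ by at most $\nu$ terms, of total expected norm at most $\nu\sigma^2/n$. Thus $s\Theta\Psi\Theta^T=P\Sigma_eP^*+\Delta$ on the unit circle, with $E\sup_\omega|\Delta(\omega)|\leq cn^{-1/2}$. Since $UP$ is monic, Parseval's identity gives
\[
sJ_0(U\Theta)\leq\|e\|_n^2\big(1+\|UP-I\|^2\big)+\|U\|^2\sup_\omega|\Delta(\omega)| .
\]
We insert these bounds in \eqref{oracle}. Using $\kappa\mu=1920\nu^4\eta^{-3}\log n$ and $n^{-1/2}\leq\eta+(\eta n)^{-1}$, we obtain
\begin{equation}\label{excess}
E\big[\|\widehat e\|_n^2-\|e\|_n^2+\eta\|\widehat X\|^2\big]
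\leq\sigma^2\|UP-I\|^2+c\|U\|^2\Big(\eta+\frac{\log^2n}{\eta^3n}\Big).
\end{equation}

\paragraph{The cross term.}
We have
\[
\|\widehat e-e\|_n^2=\|\widehat e\|_n^2-\|e\|_n^2-\frac2n\sum_{t=1}^ne(t)^T\big(\widehat e(t)-e(t)\big).
\]
Let $\varphi_0(t)$ be $\varphi(t)$ with its first $l$ entries set to zero, and let $\varphi_k(t)=\varphi(t-k)$ for $k\geq1$. Since $\widehat X$ is admissible,
\[
\widehat e(t)-e(t)=\big(y(t)-e(t)\big)+\sum_{k\geq0}\widehat X_k\varphi_k(t).
\]
The vectors $y(t)-e(t)$ and $\varphi_k(t)$ are $\F_{t-1}$-measurable. In particular $E[e(t)^T(y(t)-e(t))]=0$. Put $r_k=\frac1n\sum_t\varphi_k(t)e(t)^T$ and $R=\sum_k|r_k|^2/(1+k)^2$, so that $ER\leq c/n$ by \eqref{mart}. Lemma~\ref{lem3} gives $\sum_k(1+k)^2|\widehat X_k|^2\leq4\mu\|\widehat X\|^2$. The rest of the cross term is therefore at most
\[
2\Big|\sum_k\tr(\widehat X_kr_k)\Big|\leq4(\mu R)^{1/2}\|\widehat X\|\leq\eta\|\widehat X\|^2+4\mu R/\eta .
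\]
The first term on the right is included in \eqref{excess}. The second has expectation at most $c/(\eta^2n)$. Since $\|U\|\geq1$ and $\eta\leq1$, part (ii) follows. \qed

\subsection*{A.2\quad Proof of Theorem~\ref{thm2}}

\paragraph{Rate of the proposed estimator.}
The polynomial $C^oF^o$ is stable, so Theorem~\ref{thm1} gives $\|\widehat e-e\|_n^2=O_p(\eta)$. At $(A,\bar B,P)=(D^oF^o,D^oB^o,C^oF^o)$ the criterion \eqref{ridge} equals $\|C^oF^o(e-\widehat e)\|_n^2+O(\eta)=O_p(\eta)$. Hence its minimizers have $O_p(1)$ coefficients, and
\[
\|A_ny-\bar B_nu-P_ne\|_n\leq\|A_ny-\bar B_nu-P_n\widehat e\|_n+\|P_n(\widehat e-e)\|_n=O_p(\eta^{1/2}).
\]
Lemma~\ref{lem4} yields $\widehat\theta_n^{\,0}-\theta^o=O_p(n^{-1/10})$. By Lemma~\ref{lem1}, the errors after one, two and three GN steps are $O_p(n^{-1/5})$, $O_p(n^{-2/5})$ and $M_n^{-1}b_n+O_p(n^{-4/5})$.

\paragraph{Comparison with the PEM.}
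Write $\varepsilon(t,\theta)-e(t)=\sum_{k\geq1}h_k(\theta)^Tz(t-k)$ with $z=[y,u]^T$. On the compact parameter set, $|h_k(\theta)|\leq c\lambda^k$ for some $\lambda<1$. By \eqref{mart},
\[
\sup_\theta\Big|\frac1n\sum_te(t)\big(\varepsilon(t,\theta)-e(t)\big)\Big|
\leq c\sum_{k\geq1}\lambda^k\Big|\frac1n\sum_te(t)z(t-k)\Big|=O_p(n^{-1/2}).
\]
At $\widehat\theta_n^{\rm pem}$ we have $\|\varepsilon\|_n\leq\|e\|_n$, and hence $\|\varepsilon-e\|_n=O_p(n^{-1/4})$. Let $B,C,D,F$ be the polynomials of $\widehat\theta_n^{\rm pem}$. Filtering by $CF$ gives
\[
\|DFy-DBu-CFe\|_n=O_p(n^{-1/4}).
\]
Moreover, $\widehat\theta_n^{\rm pem}$ solves \eqref{pade} for $(A_n,\bar B_n,P_n)=(DF,DB,CF)$. Lemma~\ref{lem4} shows that its error is $O_p(n^{-1/4})$. With probability tending to one it is therefore an interior minimizer, and thus a fixed point of \eqref{gn}. One application of Lemma~\ref{lem1} shows that its error is $O_p(n^{-1/2})$. A second shows that the error equals $M_n^{-1}b_n+O_p(n^{-1})$. This proves the equivalence.

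\paragraph{Asymptotic normality.}
Lemma~\ref{lem1} gives $M^o>0$. Split $\{1,\dots,n\}$ into $j$ consecutive blocks of almost equal length. On each block, $n^{-1}\sum|\psi(t,\theta^o)|^2$ converges in probability to $\tr(M^o)/j$. Since $j$ is arbitrary, $a_n=n^{-1/2}\max_{t\leq n}|\psi(t,\theta^o)|=o_p(1)$.

The martingale sum $\sqrt n\,b_n$ has conditional covariance $\sigma^2M_n\to\sigma^2M^o$. Its conditional Lindeberg sum at level $\epsilon$ is at most $\tr(M_n)\,\tau(\epsilon/a_n)=o_p(1)$, where $\tau(x)=E[e(1)^2\mathbf 1\{|e(1)|>x\}]$. The martingale central limit theorem \cite[Corollary 3.1]{Hall1980} gives $\sqrt n\,b_n\to\mathscr N(0,\sigma^2M^o)$, and the claim follows. \qed

\subsection*{A.3\quad Proof of Theorem~\ref{thm3}}

In this proof polynomials are functions of $\zeta=q^{-1}$, and $R^*(\zeta)=R(1/\zeta)^T$. Cross spectra are $\Phi_{ab}=\sum_kE[a(t)b(t-k)]\zeta^k$ on $|\zeta|=1$.

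\paragraph{A pair of experiments.}
Factor $C^o=C_1C_2$, where either $C_2=1-\gamma\zeta$ with $\gamma$ real, or $C_2=(1-\gamma\zeta)(1-\bar\gamma\zeta)$ with $\gamma$ not real. Let $p=1$ or $p=2$ accordingly. Introduce signals $w,x$ by the stable and stably invertible change of variables
\begin{equation}\label{cv}
y=\frac{C_1}{D^o}(w+B^ox),\qquad u=\frac{C_1F^o}{D^o}x .
\end{equation}
Let $h$ be a real polynomial for which $\beta=h(\gamma)$ is real. The polynomial $\zeta^pC_2^*$ equals $\zeta-\gamma$ or $(\zeta-\gamma)(\zeta-\bar\gamma)$, so it divides $h-\beta$. Hence
\[
L=\frac{h-\beta}{\zeta C_2^*}
\]
is a real polynomial. Suppose that, on the unit circle,
\begin{equation}\label{small}
|L|\leq\tfrac12,\qquad|B^oL|<|C_2|,\qquad|\beta|\leq\tfrac12|C_2| .
\end{equation}

In the first experiment, let $e$ be Gaussian white noise of variance one. Let $v$ be an independent Gaussian process with spectrum $1-|L|^2$. Put $w=C_2e$ and $x=Le+v$. By \eqref{cv}, the signals $(y,u)$ satisfy \eqref{bj}. They also satisfy $u=-Ky+r$ with
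\[
K=-\frac{F^oL}{C_2+B^oL},\qquad r=\frac{C^oF^o}{D^o(C_2+B^oL)}\,v .
\]
By \eqref{small} and Rouch\'e's theorem, $C_2+B^oL$ is stable. The sensitivity function is $(C_2+B^oL)/C_2$, which is stable too. So this is a regular experiment on $\theta^o$, and
\[
\Phi_w=|C_2|^2,\qquad\Phi_x=1,\qquad\Phi_{xw}=LC_2^*=(h-\beta)/\zeta .
\]

In the second experiment, factor $|C_2|^2-\beta^2=\sigma'^2|C_2'|^2$, with $C_2'$ monic, stable and of degree at most $p$. Let $x$ and $e'$ be independent Gaussian white noises of variances $1$ and $\sigma'^2$. Put $w=-\beta\zeta x+C_2'e'$. By \eqref{cv}, this is a regular open-loop experiment on the model $\theta'$ given by
\[
B'=B^o-\beta\zeta,\qquad C'=C_1C_2',\qquad D'=D^o,\qquad F'=F^o .
\]
Thus $|\theta'-\theta^o|\geq|\beta|$. Here $\Phi_w=|C_2|^2$, $\Phi_x=1$ and $\Phi_{xw}=-\beta/\zeta$.

The two spectra of $(w,x)$ differ only in $\Phi_{xw}$, by $h/\zeta$. By \eqref{cv}, the two spectra of $z$ differ by
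\begin{equation}\label{diff}
\Xi+\Xi^*,\qquad\Xi=\frac{C_1C_1^*}{D^oD^{o*}}\,\frac h\zeta\begin{bmatrix}B^o&0\\F^o&0\end{bmatrix}.
\end{equation}
By \eqref{small}, both spectra of $(w,x)$ have trace $1+|C_2|^2$ and determinant at least $\frac34|C_2|^2$. Together with \eqref{cv}, this gives the stated bounds on $\Phi_z$.

\paragraph{Part (i).}
Choose the factor $C_2$ with $|\gamma|=\rho_c$. Let $m'=m+p_c+p_d+2$, let $\beta=c_0\rho_c^m$, and take
\[
h=\zeta^{m'}D^oD^{o*}(\alpha_0+\alpha_1\zeta).
\]
We have $D^o(\gamma)\neq0$ by stability, and $D^o(1/\gamma)\neq0$ by coprimeness of $C^o$ and $D^o$. So $h(\gamma)=\beta$ has a real solution $(\alpha_0,\alpha_1)$, with $\alpha_1=0$ if $\gamma$ is real. It satisfies $|\alpha_0|+|\alpha_1|\leq c\,c_0$ with $c$ independent of $m$.

Thus \eqref{small} holds for all $m$ if $c_0$ is small enough. The model $\theta'$ then also satisfies Assumption~\ref{a1}, because $\theta'\to\theta^o$ as $\beta\to0$ and coprimeness is an open condition. Finally, $\Xi$ is a polynomial that contains only powers of $\zeta$ greater than $m$. By \eqref{diff}, the covariances agree for $|k|\leq m$.

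\paragraph{Part (ii).}
Take $B^o=\zeta$, $C_1=D^o=F^o=1$ and $C_2=1-\gamma\zeta$, with $\gamma\in[-\frac12,\frac12]$ to be chosen. The difference \eqref{diff} is linear in $h$ and does not depend on $\gamma$. Hence some real polynomial $h\neq0$ of degree at most $m$ makes all $m$ functionals vanish on it. Scale $h$ so that $\max_{|\zeta|=1}|h|=1/10$, and let $\gamma$ maximize $|h|$ on $[-\frac12,\frac12]$.

Bernstein's growth inequality states that a polynomial $f$ of degree at most $m$ satisfies $|f(x)|\leq|x+\sqrt{x^2-1}|^m\max_{[-1,1]}|f|$ for complex $x$, with the branch of larger modulus \cite{Walsh1969}. Applying it to $f(x)=h(x/2)$ on $|x|=2$ gives
\[
1/10\leq(2+\sqrt5)^m|h(\gamma)|\leq5^m|\beta| .
\]
By the maximum principle $|\beta|\leq1/10$. Since $|C_2|\geq1/2$ on the unit circle, $|L|\leq2/5$ there, and \eqref{small} holds. The two gains are $1$ and $1-\beta$. \qed

\section*{Appendix B: Proofs of auxiliary lemmas}

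\subsection*{B.1\quad Proof of Lemma~\ref{lem1}}

Let the direction $\tilde\theta$ have polynomials $\tilde B,\tilde C,\tilde D,\tilde F$. Differentiating $\varepsilon$ gives
\[
C^oD^o(F^o)^2\,\tilde\theta^T\psi(t,\theta^o)=(D^o)^2(\tilde BF^o-B^o\tilde F)u(t)+(F^o)^2(\tilde CD^o-C^o\tilde D)e(t).
\]
Both polynomials on the right are strictly causal and have degree at most $2\nu$. By \eqref{cop}, their coefficients depend linearly and injectively on $\tilde\theta$. On the event in Assumption~\ref{a3} we therefore have $\|\tilde\theta^T\psi(\cdot,\theta^o)\|_n\geq c|\tilde\theta|$ for all $\tilde\theta$. That is, $M_n\geq cI$.

On a small closed ball around $\theta^o$, the derivatives of $\varepsilon$ of orders one to three are outputs of strictly causal filters driven by $(u,y)$. The impulse responses of these filters decay exponentially, uniformly on the ball. Let $\psi'$ be the Jacobian of $\psi$. By \eqref{mart}, both $b_n$ and $\frac1n\sum_t\psi'(t,\theta^o)e(t)$ are $O_p(n^{-1/2})$.

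Put $\Delta=\theta_n-\theta^o$. Taylor's formula, with remainders measured in $\|\cdot\|_n$, gives
\begin{align*}
\varepsilon(\cdot,\theta_n)&=e-\psi(\cdot,\theta_n)^T\Delta+O_p(|\Delta|^2),\\
\psi(\cdot,\theta_n)&=\psi(\cdot,\theta^o)+\psi'(\cdot,\theta^o)\Delta+O_p(|\Delta|^2).
\end{align*}
In particular $M_n(\theta_n)^{-1}=M_n^{-1}+O_p(|\Delta|)$. Substitution in \eqref{gn} gives
\[
\theta_n^+-\theta^o=M_n(\theta_n)^{-1}\Big(\frac1n\sum_t\psi(t,\theta_n)e(t)+O_p(|\Delta|^2)\Big)
=M_n^{-1}b_n+O_p\big(n^{-1/2}|\Delta|+|\Delta|^2\big).
\]
Finally, $n^{-1/2}|\Delta|\leq|\Delta|^2+n^{-1}$. \qed

\subsection*{B.2\quad Proof of Lemma~\ref{lem2}}

Set $\varphi(t)=0$ for $t>n$. This does not change $X\varphi(t)$ for $t\leq n$, so
\[
\frac{\|X\varphi\|_n^2}s\leq\frac1{ns}\sum_{t\geq1}|X\varphi(t)|^2=\sum_{i,j\geq0}\tr(X_iS_{j-i}X_j^*)=J_0(X)+2\re\sum_i\tr(X_ig_i).
\]
Now $2\re\tr(X_ig_i)\leq\tr(X_iQX_i^*)+\tr(Q^{-1}g_ig_i^*)$. Summing over $i$ gives \eqref{major}, because $Q$ is real and symmetric.

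For $a\in\mathbb R^d$, the Cauchy--Schwarz inequality gives
\[
|a^Tg_i|^2\leq\Big(\sum_{k>\nu}|S_k^Ta|\,|X_{i+k}|\Big)^2\leq a^TNa\sum_{k\geq1}k|X_{i+k}|^2 .
\]
Sum over $i$ and use $\sum_{k=1}^jk\leq j^2$. This yields $\|X\|^2a^T\Omega(X)a\leq a^TNa\sum_jj^2|X_j|^2$. Lastly, $\tr N\leq\sum_{k=2}^n1/k\leq\log n$. \qed

\subsection*{B.3\quad Proof of Lemma~\ref{lem3}}

\paragraph{Case (a).}
We use a discrete form of the IMS localization identity \cite{Cycon1987}. Let $T_k$ be the coefficient of $e^{-\ii k\omega}$ in $\Psi+Q+2\eta I$. Then $T_k=S_k$ for $1\leq|k|\leq\nu$, and $T_k=0$ for $|k|>\nu$. Put $a_{ij}=\tr(X_iT_{j-i}X_j^T)=a_{ji}$. By \eqref{Xa}, the $X_k$ decay exponentially, so all sums below converge absolutely.

Adding a multiple of $\sum_kk^2X_kq^{-k}$ to $X$ keeps it admissible. Minimality of $X$ therefore gives $\sum_{i,j}j^2a_{ij}=0$, and by symmetry $\sum_{i,j}i^2a_{ij}=0$. Let $Z=\sum_kkX_kq^{-k}$. Since $\Psi+Q+2\eta I\geq\eta I$,
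\begin{align*}
\eta\|Z\|^2\leq J_{Q+2\eta I}(Z)&=\sum_{i,j}ij\,a_{ij}=-\frac12\sum_{i,j}(i-j)^2a_{ij}\\
&\leq\sum_{k=1}^\nu k^2\sum_i|X_i|\,|X_{i+k}|\leq\nu^3\|X\|^2 .
\end{align*}
The diagonal terms, which are the only ones that contain $Q$, have dropped out.

\paragraph{Case (b).}
Put $r=1-\delta$, so that $X_k=(k+1)r^ke^{\ii k\omega}v^*$. Then $\|X\|^2=(1+r^2)/(1-r^2)^3$, and
\[
\sum_kk^2|X_k|^2\leq\sum_k(k+1)(k+2)(k+3)(k+4)r^{2k}=\frac{24}{(1-r^2)^5}\leq\frac{24}{\delta^2}\|X\|^2=\mu\|X\|^2 .
\]
The normalized autocorrelation of the sequence $(j+1)r^j$ at lag $k\geq0$ is
\[
\varrho_k=r^k\Big(1+k\,\frac{1-r^2}{1+r^2}\Big).
\]
For $k\leq\nu$ we have $1\geq\varrho_k\geq(1-k\delta)(1+k\delta)=1-k^2\delta^2$. Consequently,
\[
\frac{J_Q(X)}{\|X\|^2}=v^*\Big(Q+\sum_{|k|\leq\nu}\varrho_{|k|}S_ke^{-\ii k\omega}\Big)v
\leq v^*(\Psi(\omega)+Q)v+2\nu^3\delta^2\leq-\frac\eta2 .
\]
This proves the lemma. \qed

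\subsection*{B.4\quad Proof of Lemma~\ref{lem4}}

Filter $A_ny-\bar B_nu-P_ne$ by $D^oF^o$ and use \eqref{bj}. This gives
\[
\big\|D^o(A_nB^o-\bar B_nF^o)u+F^o(A_nC^o-P_nD^o)e\big\|_n=O_p(\alpha_n).
\]
Both polynomials are strictly causal and have degree at most $2\nu$. By Assumption~\ref{a3}, their coefficients are $O_p(\alpha_n)$.

Now work with formal power series in $q^{-1}$. Since $A_n$ is monic with $O_p(1)$ coefficients, each fixed coefficient of $1/(A_nD^oF^o)$ is $O_p(1)$. Multiplying the two polynomials by this series shows that each fixed coefficient of
\[
B^o/F^o-\bar B_n/A_n\qquad\text{and}\qquad C^o/D^o-P_n/A_n
\]
is $O_p(\alpha_n)$.

The first system in \eqref{pade} is equivalent to $B\equiv(\bar B_n/A_n)F$. Its coefficients are thus within $O_p(\alpha_n)$ of those of the nonrandom system $B\equiv(B^o/F^o)F$, which is solved by $(B^o,F^o)$. This nonrandom system is nonsingular. Indeed, a solution of its homogeneous version satisfies $\tilde BF^o-B^o\tilde F\equiv0$. The left side has degree at most $p_b+p_f$, so it vanishes, and \eqref{cop} gives $\tilde B=\tilde F=0$.

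The perturbed system therefore has a unique solution with probability tending to one, and this solution is within $O_p(\alpha_n)$ of $(B^o,F^o)$. The same argument applies to $(C,D)$. \qed

\end{document}
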